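# A short convergence proof for a corrected exact penalty scheme for generalized Nash problems

Claude

*Autonomous unpublished manuscript*

**Summary.** The main theorem of Facchinei and Pang on exact penalization of player-convex generalized Nash equilibrium problems makes two assertions about the limit points of a penalty updating scheme. We show by examples that both are false as stated. We then prove both for a scheme with two changes: a positive constant is added to the updating test, and each penalized game is solved to a vanishing tolerance. The proof passes to the limit in a single inequality and needs no constraint qualification. For the unmodified scheme with finitely many updates, it shows that every limit point is generalized stationary and identifies those that are not solutions.

**Key words:** Generalized Nash equilibrium problem, Exact penalty function, Fritz John point.

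## 1 Introduction

We study the Generalized Nash Equilibrium Problem (GNEP)

$$
\begin{aligned}&\text{minimize}_x\ \ \theta_{\rm I}(x,y)\\ &\text{subject to } G_{\rm I}(x,y)\le 0\end{aligned}
\qquad\text{and}\qquad
\begin{aligned}&\text{minimize}_y\ \ \theta_{\rm II}(x,y)\\ &\text{subject to } G_{\rm II}(x,y)\le 0\end{aligned}
\tag{1}
$$

in the setting of Facchinei and Pang [4]. Thus, for $\nu\in\{{\rm I},{\rm II}\}$:

- the objective $\theta_\nu$ and the vector function $G_\nu$ are continuously differentiable in $z=(x,y)\in\mathbb R^{n_1+n_2}$;
- $\theta_\nu$ and the components of $G_\nu$ are convex in the variables of player $\nu$.

The vector $G_\nu$ contains both the private and the coupling constraints. A point is a *solution* if each player's strategy is feasible and optimal for that player, given the other's. Our proofs treat one player at a time, so they apply to any finite number of players.

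Norms are Euclidean, and $\nabla_\nu$ is the gradient with respect to the variables of player $\nu$. The constraint violation
$$v_\nu(z)=\|G_\nu(z)_+\|$$
is continuous, convex in those variables, and continuously differentiable where it is positive.

In [4] the GNEP is replaced by an unconstrained penalized game. One step of a solver for that game alternates with a test that may raise the penalty parameters. The main result, [4, Theorem 3], asserts the following for a bounded sequence of iterates.

- **(S1)** If some parameter is updated infinitely often, all limit points are generalized stationary (Definition 1 below).
- **(S2)** If there are finitely many updates, all limit points solve (1).

Our aim is a simpler proof of this result. *It cannot be proved as printed, because (S1) and (S2) are both false* (Section 4). We prove it instead for a modified scheme, keeping the conclusions and the assumptions on the game and on the solver (Theorem 2). Each of the two modifications repairs one assertion, and neither can simply be omitted. We also prove what we can for the original scheme.

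Penalty methods for the GNEP were developed further in [2, 3, 6], exactness was revisited in [1], and augmented Lagrangian methods with inexact subproblem solutions were analyzed in [8]. We are not aware of an earlier counterexample to (S1) or (S2), although we have not been able to check the full text of [2].

The ingredients of our proof are classical. Taking limits in the inequality satisfied by a penalized minimizer is the standard argument for exterior penalties [5], and McShane [9] used penalization to derive the Fritz John (FJ) conditions. The closest argument for games that we know is that of Reulke, Touati and El-Azouzi [11, Lemma 1 and Theorem 2]. It concerns exact penalized equilibria on compact intervals, under semicontinuity assumptions. Our treatment of the updating test refines the one in [4].

The simplification comes from working with function values. The proof of Theorem 2 uses no exactness theorem, subdifferential or sequence of multipliers, and it does not separate updating from non-updating iterations.

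The following definition is that of [4], with KKT points counted among the FJ points.

**Definition 1.** Player $\nu$ is *stationary* at $z$ if one of the following holds:

1. (FJ point) $v_\nu(z)=0$, and the origin lies in the convex hull of $\nabla_\nu\theta_\nu(z)$ and the gradients $\nabla_\nu G_{\nu,i}(z)$ of the active constraints;
2. $v_\nu(z)>0$, and the player's strategy globally minimizes $v_\nu$ when the other strategy is held fixed.

The point $z$ is *generalized stationary* if both players are stationary at $z$.

## 2 The penalized game

For $\rho=(\rho_{\rm I},\rho_{\rm II})>0$, put $P_\nu(z;\rho_\nu)=\theta_\nu(z)+\rho_\nu v_\nu(z)$ and consider the game

$$
\min_x P_{\rm I}(x,y;\rho_{\rm I})\qquad\text{and}\qquad \min_y P_{\rm II}(x,y;\rho_{\rm II}).\tag{2}
$$

For completeness we recall the exactness result [4, Theorem 1], with its standard proof. It is not used later.

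**Theorem 1.** *Every solution of (2) that is feasible for (1) solves (1). Conversely, suppose that every solution of (1) has KKT multipliers of norm at most $M$. If $\rho_{\rm I},\rho_{\rm II}\ge M$, then every solution of (1) solves (2).*

*Proof.* The first claim holds because $P_\nu=\theta_\nu$ wherever player $\nu$ is feasible. For the second, let $\bar z=(\bar x,\bar y)$ solve (1), and let $\lambda\ge0$ be a multiplier of player I with $\|\lambda\|\le M$. The convex Lagrangian is minimized at $\bar x$, so for every $x$,
$$P_{\rm I}(\bar z;\rho_{\rm I})=\theta_{\rm I}(\bar z)\le\theta_{\rm I}(x,\bar y)+\lambda^TG_{\rm I}(x,\bar y)\le P_{\rm I}(x,\bar y;\rho_{\rm I}).$$
The same holds for player II. △

We measure accuracy in (2) by a local variant of the Nikaido–Isoda gap [10]:

$$
r(z;\rho)=\max_\nu\ \max_{\|d\|\le1}\ \big[P_\nu(z;\rho_\nu)-P_\nu(z+d;\rho_\nu)\big],\tag{3}
$$

where $d$ changes only the variables of player $\nu$. Evaluating $r$ requires one convex program per player.

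The function $r(\cdot;\rho)$ is nonnegative. It is continuous, being the maximum of a continuous function over a fixed compact set. It vanishes exactly at the solutions of (2), since local minimizers of convex functions are global.

## 3 Updating the penalty parameters

As in [4, Assumption 3.1], we are given for each $\rho$ a map $\mathcal A_\rho$ with the following property.

**Assumption 1.** For fixed $\rho$ and any starting point, all limit points of the sequence obtained by iterating $\mathcal A_\rho$ solve (2).

**Algorithm 1.**

**Data:** $z^0$, $\rho>0$, $c_{\rm I},c_{\rm II}\in(0,1)$, $\eta\ge0$. Set $k=0$.

**Step 1:** Stop if $z^k$ solves (1).

**Step 2:** For each $\nu$ such that $v_\nu(z^k)>0$ and
$$
\eta+\|\nabla_\nu\theta_\nu(z^k)\|>c_\nu\,\rho_\nu\,\|\nabla_\nu v_\nu(z^k)\|,\tag{4}
$$
double $\rho_\nu$ once, or any positive finite number of times.

**Step 3:** Compute $z^{k+1}$ by one of the following rules, fixed throughout the run.

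- *Single-step rule:* $z^{k+1}=\mathcal A_\rho(z^k)$.
- *Tolerance rule:* starting from $z^k$, apply $\mathcal A_\rho$ one or more times, until reaching a point $z^{k+1}$ with $r(z^{k+1};\rho)\le1/(k+1)$.

Increase $k$ by one and return to Step 1.

The *original scheme* of [4] takes $\eta=0$, uses the single-step rule, and doubles until (4) fails. Whenever it produces an infinite sequence, it is an instance of Algorithm 1. The *modified scheme* takes $\eta>0$, uses the tolerance rule, and doubles once.

The tolerance rule terminates provided that the points it computes stay bounded. Indeed, an infinite inner sequence would have a limit point, at which $r=0$ by Assumption 1. By continuity, the tolerance would then have been met. This is the counterpart of the boundedness hypothesis of [4], and Theorem 2 needs boundedness nowhere else. The intermediate points are not counted among the iterates $z^k$.

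We write $\rho^k$ for the parameters on entering iteration $k$. For $k\geq1$, these are the values with which $z^k$ was computed.

**Theorem 2.** *Let Assumption 1 hold, and let $\bar z$ be a limit point of an infinite sequence $\{z^k\}$ generated by Algorithm 1.*

*(a) If the tolerance rule is used, or if there are finitely many updates, then $\bar z$ is generalized stationary.*

*(b) If there are finitely many updates, then $\bar z$ solves (1), unless $\eta=0$ and some player $\nu$ satisfies*
$$
v_\nu(\bar z)>0,\qquad \nabla_\nu\theta_\nu(\bar z)=\nabla_\nu v_\nu(\bar z)=0.\tag{5}
$$

*In particular, (S1) and (S2) both hold for the modified scheme.*

*Proof.* Let $k$ run through a subsequence along which $z^k\to\bar z=(\bar x,\bar y)$. Then $\varepsilon_k:=r(z^k;\rho^k)\to0$. Under the tolerance rule this holds by construction. Under the single-step rule with finitely many updates, it follows from Assumption 1 and the continuity of $r$.

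By symmetry it suffices to consider player I. We drop the player's index and write $\rho_k$ for $\rho^k_{\rm I}$. This sequence is nondecreasing, with limit $\bar\rho\in(0,\infty]$. By (3), for each $x$ with $\|x-\bar x\|<1$ and all large $k$,

$$
\theta(z^k)+\rho_k v(z^k)\ \le\ \theta(x,y^k)+\rho_k v(x,y^k)+\varepsilon_k.\tag{6}
$$

Dividing by $\rho_k$ and taking limits, with $1/\infty=0$, shows that $\bar x$ is a local minimizer of a convex function. Hence

$$
\bar x\ \text{ globally minimizes }\ \theta(\cdot,\bar y)/\bar\rho+v(\cdot,\bar y).\tag{7}
$$

*Suppose that $v(\bar z)=0$.* Let $p$ be the point of least norm in the convex hull of Definition 1. If $p\ne0$, every gradient $a$ generating the hull satisfies $a^Tp\ge\|p\|^2>0$ (this is Gordan's alternative [7]). For small $t>0$, the point $x=\bar x-tp$ then satisfies $\theta(x,\bar y)<\theta(\bar z)$ and $G(x,\bar y)<0$. Thus $v(x,y^k)=0$ for large $k$, and (6) yields $\theta(\bar z)\le\theta(x,\bar y)$, a contradiction. So $p=0$ and $\bar x$ is an FJ point. If moreover $\bar\rho<\infty$, then (7) shows that $\bar x$ is optimal for the player, because $v$ vanishes on the player's feasible set.

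*Suppose that $v(\bar z)>0$.* If $\bar\rho=\infty$, then (7) says that the player is stationary. If $\bar\rho<\infty$, then (7) gives $\nabla\theta(\bar z)=-\bar\rho\,\nabla v(\bar z)$. In this case the parameter is eventually constant, so (4) fails for all large $k$. In the limit,
$$
\eta+\bar\rho\,\|\nabla v(\bar z)\|\le c\,\bar\rho\,\|\nabla v(\bar z)\|.
$$
Since $c<1$, this forces $\eta=0$ and (5). By convexity $\bar x$ minimizes $v(\cdot,\bar y)$, so the player is again stationary.

The player is therefore stationary in every case. When $\bar\rho<\infty$, the player is also optimal, unless $\eta=0$ and (5) holds. This proves (a) and (b). △

Theorem 2 leaves out only the single-step rule with infinitely many updates. There a weaker statement survives, and we claim no novelty for it. Its proof is the valid part of the corresponding argument in [4], and as we recall it, the result of [2] for diverging parameters has a similar player-by-player form.

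**Proposition 1.** *In Algorithm 1, suppose that $\rho_\nu$ is updated at the iterations of an infinite set $K$. Then player $\nu$ is stationary at every limit point $\bar z$ of $\{z^k\}_{k\in K}$.*

*Proof.* Drop the index $\nu$ and take a subsequence in $K$ converging to $\bar z$. The parameter tends to infinity, so (4) gives $\nabla v(z^k)\to0$. If $v(\bar z)>0$, then $\nabla v(\bar z)=0$, and convexity gives the claim.

If $v(\bar z)=0$, write $\nabla v(z^k)=\sum_i u_i^k\nabla G_i(z^k)$, where $u^k=G(z^k)_+/v(z^k)$. Any limit point $u$ of $\{u^k\}$ is a nonnegative unit vector, supported on the constraints active at $\bar z$, with $\sum_iu_i\nabla G_i(\bar z)=0$. Dividing by $\sum_i u_i$ gives the FJ condition. △

The regularity result [4, Corollary 1] is valid for both schemes.

**Corollary 1.** *Let Assumption 1 hold, and let Algorithm 1 generate a bounded infinite sequence. Suppose that there is $\sigma>0$ such that, for both players, $\|\nabla_\nu v_\nu(z^k)\|\ge\sigma$ whenever $v_\nu(z^k)>0$. Then there are finitely many updates, and every limit point solves (1).*

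*Proof.* Let $L$ bound the numbers $\|\nabla_\nu\theta_\nu(z^k)\|$. An update requires $\rho_\nu<(\eta+L)/(c_\nu\sigma)$, so only finitely many occur. By continuity, no limit point satisfies (5). Apply Theorem 2(b). △

## 4 Counterexamples for the original scheme

In these examples $x$ and $y$ are scalars. The listed constraints can be regarded as coupling constraints, with the private constraints of [4] taken to be $-1\le0$.

**Example 1: (S2) is false.** Let
$$\theta_{\rm I}=x^2,\qquad\theta_{\rm II}=y^2,\qquad G_{\rm I}=G_{\rm II}=1-xy.$$
Every point with $xy=1$ solves this GNEP. The origin is infeasible, but it solves (2) for every $\rho$. Hence $\mathcal A_\rho(z)=z/2$ satisfies Assumption 1.

Run the original scheme with $z^0=(1/2,1/2)$, $\rho_\nu=8$ and $c_\nu=1/2$. At a point $(t,t)$ with $0<t<1$, test (4) reads $2t>4t$, which is false. No update ever occurs, and the iterates converge to the infeasible origin. The same happens under the tolerance rule, as long as $\eta=0$.

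The proof in [4] deduces the strict inequality (4) from $\|\nabla\theta\|=\rho\|\nabla v\|$ and $c<1$. This overlooks the case (5), in which both sides vanish. Taking $\eta>0$ does not lead to a solution in this example. It makes the parameters diverge, so that the failure is detected.

**Example 2: (S1) is false.** Let
$$\theta_{\rm I}=x,\qquad G_{\rm I}=x^2,\qquad\theta_{\rm II}=y^2,\qquad G_{\rm II}=-1.$$
The only solution is the origin. The penalized objectives are $x+\rho_{\rm I}x^2$ and $y^2$, so (2) has the unique solution $z_\rho=(-1/(2\rho_{\rm I}),0)$.

Let $\mathcal A_\rho$ be a simultaneous gradient step of the two players, with stepsize $1/(2\max\{\rho_{\rm I},1\})$. This is a contraction with fixed point $z_\rho$, so Assumption 1 holds. For $\rho_{\rm I}\ge1$,
$$\mathcal A_\rho(x,y)=\Big(-\frac1{2\rho_{\rm I}},\ \Big(1-\frac1{\rho_{\rm I}}\Big)y\Big).$$

Run the original scheme with $z^0=(-1/4,1)$, $\rho_{\rm I}=2$ and $c_{\rm I}=3/4$. When $x^k=-1/(2\rho_{\rm I})$, test (4) reads $1>3/4$. After one doubling it reads $1>3/2$. By induction, each iteration doubles $\rho_{\rm I}$ exactly once, and
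$$x^k=-2^{-k-2},\qquad y^k=\prod_{j=2}^{k+1}(1-2^{-j})\ \ge\ 1-\sum_{j\ge2}2^{-j}=\frac12.$$
The whole sequence converges to a point $(0,\bar y)$ with $\bar y\ge1/2$. There player II is feasible, has no active constraint, and has objective gradient $2\bar y\ne0$. The limit is therefore not generalized stationary.

The single-step rule with one doubling produces the same sequence for every $\eta>0$. The cause of the failure is that Assumption 1 says nothing about a sequence along which $\rho$ keeps changing.

**Example 3: the restriction to $K$ in Proposition 1 is needed.** Keep the game of Example 2, but define $\mathcal A_\rho(z)=z_\rho$ for $z\in\{z_\rho,(1,0)\}$ and $\mathcal A_\rho(z)=(1,0)$ otherwise. Assumption 1 holds, since $z_\rho$ is reached within two steps and is fixed.

Run the original scheme with $z^0=(-1/4,0)$, $\rho_{\rm I}=2$ and $c_{\rm I}=3/4$. At each visit to $z_\rho$ the parameter is doubled, and the next iterate is $(1,0)$. There the test fails, and the next iterate is the new $z_\rho$. Thus $(1,0)$ is a limit point, and player I is not stationary at it.

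With the same data, the modified scheme passes through $(1,0)$ in every inner loop. So Theorem 2(a) cannot be extended to the intermediate points of the tolerance rule.

## 5 Conclusions

Theorem 3 of [4] fails as stated, for two independent reasons. The updating test can miss an infeasible limit at which both gradients vanish, and a solver that converges for each fixed parameter can fall behind when the parameter grows. A positive constant in the test removes the first difficulty, and a vanishing tolerance removes the second. With these changes, both conclusions follow from inequality (6). For the original scheme, Theorem 2 covers runs with finitely many updates, Proposition 1 gives a player-by-player statement for the other runs, and Corollary 1 remains valid.
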